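# An Order Barrier for Pseudo Numerical Methods on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo numerical methods for diffusion models (PNDMs) feed an Adams–Bashforth combination of past network outputs into the DDIM update. They were designed to keep the iterates near the data, where the network can be trusted. However, their weights have alternating signs, and the denoiser becomes discontinuous as the noise vanishes, so classical error analysis cannot tell whether this design works. We show that it works exactly up to order four. With small equal steps in log noise, the methods of order at most four satisfy an energy inequality with a universal constant, for every bounded data distribution in every dimension. With arbitrarily small jitter, they approach the support of the data almost surely. Every method of order five or more can be trapped forever far from the data, however small the step. For orders at most four, we also give a randomized sampler whose reverse KL divergence after $N$ expected evaluations is $\tilde O(H/N)$, plus initialization and network errors, where $H$ is the metric entropy of the data. Consequently, in dimension $D$, $O(\log^4 D)$ evaluations keep all its queries inside any region of probability $1-e^{-\Omega(D)}$ on which the network is accurate, with high probability and whatever the network does elsewhere.

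## 1 Introduction

Diffusion models (Ho et al., 2020; Y. Song et al., 2021) generate data by evaluating a denoising network at decreasing noise levels. Evaluations are expensive, so fast samplers reuse old ones. Liu et al. (2022) split such a sampler into a *gradient part*, which extrapolates the last few noise predictions, and a *transfer part*, which is the DDIM update (J. Song et al., 2021). Their S-PNDM and F-PNDM use the Adams–Bashforth weights of orders two and four. DEIS (Zhang & Chen, 2023) and DPM-Solver++ (Lu et al., 2022) have the same structure.

The motivation of Liu et al. is geometric. The network is trained only on the high-density region of the noised data, which they call the manifold, so a sampler should not leave that region. They argue that the transfer part prevents this and leaves the choice of gradient part free. They also ask for pseudo numerical methods of higher order.

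However, their argument assumes that the gradient part returns the true noise. A real gradient part extrapolates, and it overshoots when the denoiser switches between distant data points. Such switches become sharper as the noise falls or the dimension grows, so no fixed step resolves them. The known guarantees for high-order samplers take enough steps to resolve the dynamics, a number that grows with the dimension, a Lipschitz constant or the inverse noise level (see Appendix A.1). They do not say whether an overshoot dies out or triggers the next one.

To answer this, we follow the posterior distribution of the clean data along the numerical trajectory. The transfer part updates this posterior by exponential weights, which gives an inequality valid for every gradient part. A sign condition on the weights turns it into a bound on all switches together. Our results are:

- **Orders one to four are stable for all data.** DDIM, S-PNDM and F-PNDM satisfy an energy inequality whose constant and step restriction are universal (Theorem 1(a)).
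- **Four is the last such order.** Every higher Adams–Bashforth order has a stable cycle far from the data, for all small steps (Theorem 1(b)).
- **The stable orders stay in the high-density region with few steps.** With random steps and a little noise, they satisfy a reverse KL bound free of the ambient dimension. The network needs to be accurate only on that region (Theorem 2 and Corollary 3).

## 2 Background

This section fixes the notation for diffusion models and pseudo numerical methods, and recalls two variational formulas.

### 2.1 Diffusion Models

Let $\mu$ be a probability measure on $\mathbb R^D$ whose support $\mathcal X$ lies in the ball of radius $R$ about the origin. We assume nothing else about the data. Put $\mu_\sigma=\mu*\mathcal N(0,\sigma^2I)$. In the notation of Liu et al., our state is $x_t/\sqrt{\bar\alpha_t}$ and $\sigma^2=(1-\bar\alpha_t)/\bar\alpha_t$.

The posterior at $(x,\sigma)$ is $\pi(dX)\propto e^{-|x-X|^2/2\sigma^2}\mu(dX)$. Its mean, variance and divergence from the data are
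$$m=\int X\,d\pi,\qquad V=\int|X-m|^2d\pi,\qquad K=\mathrm{KL}(\pi\|\mu).$$
The exact noise prediction is $\epsilon=(x-m)/\sigma$. Differentiation gives $\nabla_xm=\mathrm{Cov}(\pi)/\sigma^2$. A subscript $k$ means evaluation at $(x_k,\sigma_k)$.

### 2.2 Pseudo Numerical Method

A gradient part is a vector $b=(b_0,\dots,b_{p-1})$ with $\sum_jb_j=1$. The pseudo linear multi-step method is
$$x_{k+1}=x_k+(\sigma_{k+1}-\sigma_k)\hat\epsilon_k,\qquad \hat\epsilon_k=\sum_{j=0}^{p-1}b_j\epsilon_{(k-j)^+}+g_k, \tag{1}$$
where $i^+=\max(i,0)$. The perturbations $g_k$ vanish in the ideal method. They let us include network errors and any starting procedure, such as the Runge–Kutta start of F-PNDM.

The *symbol* of $b$ is $\beta(z)=\sum_jb_jz^{-j}$. The Adams–Bashforth gradient part of order $p$ has
$$\beta(z)=\sum_{j=0}^{p-1}\gamma_j(1-z^{-1})^j,\qquad \gamma_j=\int_0^1\frac{s(s+1)\cdots(s+j-1)}{j!}\,ds. \tag{2}$$
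Here $\gamma_0,\dots,\gamma_5=1,\frac12,\frac5{12},\frac38,\frac{251}{720},\frac{95}{288}$. Orders one, two and four give DDIM, S-PNDM and F-PNDM. Throughout, "order" refers to the gradient part.

### 2.3 Variational Formulas

For probability measures $\nu,\nu'$, the Donsker–Varadhan inequality is
$$\int f\,d\nu\le\mathrm{KL}(\nu\|\nu')+\log\int e^fd\nu'. \tag{3}$$
Its equality case shows that the posterior minimizes a free energy:
$$F(x,\sigma):=\min_\nu\Big\{\sigma^2\mathrm{KL}(\nu\|\mu)+\tfrac12\int|x-X|^2d\nu\Big\}=\sigma^2K+\tfrac12V+\tfrac12|x-m|^2. \tag{4}$$

## 3 Stability of Pseudo Numerical Methods

We first find what the transfer part guarantees by itself. We then give the condition that the gradient part has to supply and state the order barrier. Finally, we randomize the steps and obtain a convergence rate. In Sections 3.1–3.3 the steps are equal in log noise: $\sigma_k=\sigma_0\rho^k$ with $\rho=e^{-\eta}$.

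### 3.1 Transfer Part

Let $\hat m_k=x_k-\sigma_k\hat\epsilon_k$ be the clean sample predicted by the gradient part. Equation (1) becomes
$$x_{k+1}=\rho x_k+(1-\rho)\hat m_k. \tag{5}$$

**Property 3.1.** *For any vectors $\hat m_i$ in Equation (5) and all $0\le j<k$,*
$$\sum_{i=j}^{k-1}\left[\frac{V_k+|m_k-\hat m_i|^2-V_i-|m_i-\hat m_i|^2}{\sigma_i^2}-2\rho(K_k-K_i)\right]\le0. \tag{6}$$

The proof is in Appendix A.2. Up to the terms in $K$, the newest posterior fits any recent window of predictions at least as well as the posteriors of that window did. This alone does not control the iterates, because $|m_i-\hat m_i|^2$ may be large.

### 3.2 Gradient Part

We call a gradient part **positive** if
$$\beta_0:=\min_{|z|=1}\operatorname{Re}\beta(z)>0 .$$
This says that extrapolating an oscillation never shifts its phase by a quarter period or more.

**Property 3.2.** *The Adams–Bashforth gradient parts of orders one to four are positive.*

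To check this, put $y=\operatorname{Re}z\in[-1,1]$.

| order | weights | $\operatorname{Re}\beta(z)$ | lower bound |
|---|---|---|---|
| 1 | $1$ | $1$ | $1$ |
| 2 | $(3,-1)/2$ | $(3-y)/2$ | $1$ |
| 3 | $(23,-16,5)/12$ | $(18-16y+10y^2)/12$ | $0.9$ |
| 4 | $(55,-59,37,-9)/24$ | $(18-32y+74y^2-36y^3)/24$ | $0.4$ |

In the last row, use $y^3\le y^2$ and minimize the resulting quadratic. At order five, $\operatorname{Re}\beta(\mathrm i)=-464/720$.

### 3.3 Order Barrier

Even the exact flow can end at a tie, such as the midpoint of two equally likely data points. To break ties, we define a *jittered run* by $x_0\sim\mathcal N(0,\sigma_0^2I)$ and $g_k=\delta\xi_k$. The $\xi_k$ are independent standard Gaussian vectors, and $\delta>0$ may be arbitrarily small.

**Theorem 1.**

*(a) Let $b$ be positive, for example Adams–Bashforth of order at most four. There are $\eta_0,C>0$, depending only on $b$, such that for every $\eta\le\eta_0$ and all $D,\mu,\sigma_0,x_0,(g_k)$,*
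$$\sum_{k\ge0}\Big(|m_{k+1}-m_k|^2+\eta|x_k-m_k|^2\Big)\le C\Big(R^2+|x_0|^2+\sum_{k\ge0}\sigma_k^2|g_k|^2\Big). \tag{7}$$
*If the right side is finite, every limit point of $(x_k)$ lies in the convex hull of its nearest points in $\mathcal X$. In every jittered run, $\operatorname{dist}(x_k,\mathcal X)\to0$ almost surely.*

*(b) Let $b$ be Adams–Bashforth of order $p\ge5$. There is a uniform distribution $\mu$ on finitely many points of the unit circle such that the following holds for every sufficiently small $\eta$, every $\sigma_0$ and every large $k_0$. Without perturbations, a nonempty open set of values $(x_{k_0-p+1},\dots,x_{k_0})$ leads to*
$$\operatorname{dist}(x_k,\mathcal X)\ge\tfrac12\quad\text{and}\quad|x_k-m_k|\ge\tfrac12\qquad\text{for all }k\ge k_0. \tag{8}$$
*In every jittered run, (8) holds for some $k_0$ with positive probability. For the product of $D/2$ copies of $\mu$, a jittered run has $\liminf_k\operatorname{dist}(x_k,\mathcal X)\ge c'\sqrt D$ with probability tending to one as $D\to\infty$, where $c'=c'(p,\eta,\delta,\sigma_0)>0$.*

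Thus, for small steps, a jittered Adams–Bashforth method reaches the support of every bounded data distribution if and only if its order is at most four. The proofs are in Appendices A.3–A.5.

Both parts also hold for weights $b(\eta)$ that sum to one and tend to the Adams–Bashforth weights as $\eta\to0$. This covers exact integration of the polynomial in $\sigma$ that interpolates the past noise predictions, as in DEIS. That correction restores the full convergence order on smooth problems, but it does not move the barrier.

### 3.4 Algorithm

Theorem 1 describes the limit of small noise. To control the distribution of the whole trajectory, we make three changes. We extrapolate clean samples, as DPM-Solver++ does. We use a slightly stochastic member of the DDIM family as the transfer part. We also draw the steps at random.

Fix a final noise level $\sigma_*<\sigma_0$ and a number $L\ge1$ with $\max(\sigma_0,R)\le e^L\sigma_*$. Let $m_\theta=x-\sigma\epsilon_\theta$ be the denoiser of the network, projected onto the ball of radius $R$. The projection cannot increase its error.

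**Algorithm 1** (randomized PNDM with parameters $b,\eta,\lambda$). Draw $x_0\sim\mathcal N(0,\sigma_0^2I)$. While $\sigma_k>\sigma_*$:

1. Evaluate the network once and set $\hat m_k=\sum_jb_j\,m_\theta(x_{(k-j)^+},\sigma_{(k-j)^+})$.
2. Draw $U$ uniformly from $(0,1)$. Set $s_k=\eta U$ or $s_k=\eta U^{4L}$, with probability $1/2$ each.
3. Set $\sigma_{k+1}=e^{-s_k}\sigma_k$ and
$$x_{k+1}=\hat m_k+e^{-(1+\lambda)s_k}(x_k-\hat m_k)+\sigma_{k+1}\sqrt{1-e^{-2\lambda s_k}}\;\xi_k .$$

Shorten the last step so that it ends at $\sigma_*$, and return the final state.

The second choice in step 2 spreads the steps over many scales. The proof uses it to control switches of the denoiser that occur just after an evaluation.

### 3.5 Convergence Rate

Let $H$ be one plus the logarithm of the number of balls of radius $\sigma_*$ needed to cover $\mathcal X$.

**Theorem 2.** *Let $b$ be positive. There are $c,C>0$, depending only on $b$, with the following property. Take $\lambda=c/L$ and $\eta\le c^2/L^2$, and suppose that $|m_\theta-m|\le\zeta\sigma$ everywhere. Then Algorithm 1 uses at most $N=8L/\eta$ evaluations in expectation, and its output law $q$ satisfies*
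$$\mathrm{KL}(q\,\|\,\mu_{\sigma_*})\le\mathcal B:=C\left(\frac{R^2}{\sigma_0^2}+\frac{L^3H}{N}+L^2\zeta^2\right). \tag{9}$$

The direction of the divergence matters when $N\ll H$. A sampler with $\mathrm{KL}(\mu_{\sigma_*}\|q)\le\mathcal B$ may return garbage with probability $1-e^{-\mathcal B}$. In contrast, (9) forces the sampler to avoid, with high probability, any set of data probability $e^{-h}$ with $h\gg\mathcal B+1$. Our proof bounds the divergence of the whole trajectory, so it also removes the need for accuracy everywhere.

**Corollary 3.** *Keep the parameters of Theorem 2. Let $\mathcal A_\sigma$, $\sigma_*\le\sigma\le\sigma_0$, be a measurable family of sets with $\mu_\sigma(\mathcal A_\sigma)\ge1-e^{-h}$, where $h\ge2\log(N+1)$. Suppose only that $|m_\theta-m|\le\zeta\sigma$ on $\mathcal A_\sigma$. Then, with probability at least $1-2(\mathcal B+1)/h$, every query of Algorithm 1 and its output lie in the corresponding sets $\mathcal A_\sigma$.*

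For example, consider any distribution on $[-1,1]^D$, with $\sigma_*$ fixed, $\sigma_0=\sqrt D$ and $h$ proportional to $D$. Then $L=O(\log D)$ and $H=O(D\log D)$. Suppose that the error per coordinate $\zeta/\sqrt D$ is a small multiple of $1/\log D$. For large $D$, $O(\log^4D)$ expected evaluations then give success probability $0.99$. The proofs are in Appendices A.6 and A.7.

## 4 Example

The barrier can be seen by hand on the data $\{-1,+1\}$. This section is only an illustration; the proof is in Appendix A.5.

At small noise the denoiser is close to $\operatorname{sign}(x)$. For $u=x/\eta$, the iteration near the origin is, to leading order in $\eta$,
$$u_{k+1}=u_k+\sum_jb_j\operatorname{sign}(u_{k-j}).$$
Assume the repeating sign pattern $(+,+,-,-)$ and solve for a cycle $(u,u',-u,-u')$.

| order | $u$ | $u'$ | signs consistent |
|---|---|---|---|
| 4 | $-18/24$ | $50/24$ | no |
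| 5 | $464/720$ | $1500/720$ | yes |
| 6 | $2828/1440$ | $1100/1440$ | yes |

In each row $u=-\operatorname{Re}\beta(\mathrm i)$, so positivity excludes this cycle. At orders five and six, the denoiser is confident at every evaluation, yet the iterate stays within $O(\eta)$ of the midpoint. A smaller step only moves the cycle closer to the midpoint.

## 5 Discussion

The transfer part does not keep a multi-step sampler near the data by itself. It does so together with a positive gradient part, and F-PNDM uses the last Adams–Bashforth gradient part for which this holds for all data. Our constants are not optimized, and the trapping probability in Theorem 1(b) may be very small in low dimension. Three questions remain open:

1. Does Theorem 2 hold with equal steps or without injected noise?
2. Which gradient parts satisfy (7)? Positivity is sufficient and gives the exact answer in the Adams–Bashforth family, but we do not claim that it is necessary in general.
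3. Can restarts or random steps rescue higher orders? Theorem 1(b) concerns equal steps only.

## A Appendix

In the proofs of Lemma A.1, Theorem 1(a) and Theorem 2, $C$ denotes constants that depend only on $p$, an upper bound for $\sum_j|b_j|$ and a lower bound for $\beta_0$.

### A.1 Related Work

Benton et al. (2024) bound the forward KL divergence of a first-order sampler by $\tilde O(D/N)$, and Potaptchik et al. (2025) replace $D$ by an intrinsic dimension. Their expectations are taken along the true process, where the posterior mean is a martingale. Theorem 2 has the same rate in the reverse direction and for multi-step methods. It needs estimates along the sampler, where that martingale property fails.

High-order and high-accuracy samplers are analyzed by Li et al. (2025), Gatmiry et al. (2026) and Chen et al. (2026). For general data, their step counts are polynomial in a dimension or in $R/\sigma_*$. Xun & Price (2026) show that about $\sqrt D$ evaluations are necessary in total variation with polynomially accurate scores. See arXiv:2612.27482 and arXiv:2612.31494 for upper bounds; the first also tunes the amount of injected noise. Corollary 3 is consistent with this lower bound, because it assumes accuracy on a larger region and asks for less than total variation accuracy. Ashiq et al. (2026) study how DDIM ends between modes and how noise prevents it. The cycles of Theorem 1(b) are caused by the discretization, and they survive jitter.

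Order barriers go back to Dahlquist (1963). Our use of a frequency condition and a moving average follows the multiplier method of Zames & Falb (1968) and Nevanlinna & Odeh (1981). Quan et al. (2026) obtain multiplier barriers for implicit-explicit schemes for gradient flows. Villatoro (2026) studies energy decay of one-step schemes for the closely related Hopfield dynamics. Property 3.1 is a relative of the be-the-leader inequality (Kalai & Vempala, 2005). Cycles on roots of unity were used against the heavy-ball method by Goujaud et al. (2023). The posterior calculus in Appendix A.6 is that of stochastic localization (Eldan, 2013), and random evaluation times appear in Shen & Lee (2019).

### A.2 The Window Inequality

We prove Property 3.1. Let $\ell_i=\log(d\pi_i/d\mu)$, let $\langle\cdot\rangle_i$ denote integration against $\pi_i$, and put $q_i(X)=|X-\hat m_i|^2/\sigma_i^2$. Since $x_{i+1}-\hat m_i=\rho(x_i-\hat m_i)$, expanding both squares about $\hat m_i$ gives
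$$\ell_{i+1}-\ell_i=(\rho^{-1}-1)\Big(\ell_i-\frac{q_i}{2\rho}\Big)+\text{const}.$$
Integrate this against $\pi_k$ and against $\pi_i$, and subtract. We have $\langle\ell_{i+1}-\ell_i\rangle_i=-\mathrm{KL}(\pi_i\|\pi_{i+1})\le0$ and $\langle\ell_i\rangle_k=K_k-\mathrm{KL}(\pi_k\|\pi_i)\le K_k$. Hence
$$\langle\ell_{i+1}-\ell_i\rangle_k\le(\rho^{-1}-1)\Big(K_k-K_i-\frac{\langle q_i\rangle_k-\langle q_i\rangle_i}{2\rho}\Big).$$
The left sides sum over $j\le i<k$ to $\mathrm{KL}(\pi_k\|\pi_j)\ge0$. This gives (6). ∎

We will use the following observation twice. If $\sum_{i=j}^{k-1}y_i\le0$ for every $j<k$, then every sum of $y_0,\dots,y_{k-1}$ with nonnegative, nondecreasing weights is also nonpositive.

### A.3 From Windows to Energy

One lemma serves both theorems. We state it for random steps. Equal steps are the special case with no randomness.

Let $s_k\in(0,\eta]$ be i.i.d. with mean at least $\eta/4$, and let $\mathcal S$ be the $\sigma$-field that they generate. Put $\tau_k=\sum_{i<k}s_i$ and $\sigma_k=\sigma_0e^{-\tau_k}$. Let $n$ be a stopping time of $(s_k)$ with finite mean. Let $(\mathcal G_k)$ be a filtration such that $m_k,\hat m_k,s_0,\dots,s_{k-1}$ are $\mathcal G_k$-measurable and $s_k$ is independent of $\mathcal G_k$. Take either $a_k=1$ for all $k$ or $a_k=\sigma_k$ for all $k$. Assume that $m_k,\hat m_k,1/a_k$ are bounded up to time $n$. Define
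$$e_k=\frac{\hat m_k-m_k}{a_k},\qquad r_k=\frac{\hat m_k-\sum_jb_jm_{(k-j)^+}}{a_k},\qquad \mathcal E=\sum_{k<n}\Big(\frac{|m_{k+1}-m_k|^2}{a_k^2}+|e_k|^2\Big).$$

For a constant $M\ge4$, put $\chi=1-1/M$, $\theta_k=s_k/(M\eta)$ and $\theta_{-1}=1$. The weights
$$\omega_{ik}=\theta_i\prod_{i<j<k}(1-\theta_j),\qquad-1\le i<k,$$
sum to one. At the index $-1$, set $\hat m_{-1}=m_0$, $a_{-1}=a_0$ and $e_{-1}=\tau_{-1}=0$. The mean lag $t_k=\sum_i\omega_{ik}(\tau_k-\tau_i)$ obeys $t_{k+1}=(1-\theta_k)t_k+\theta_kM\eta$, so
$$\sum_i\omega_{ik}(\tau_k-\tau_i)\le M\eta. \tag{10}$$

**Lemma A.1.** *Let $b$ be positive. There are constants $M,C$ such that the following holds for $\eta\le1/(2M^2)$. Let $\Phi_k$, $\Delta_k\ge0$ and $\Lambda_k\ge0$ be random variables that are integrable given $\mathcal S$, with $\Phi_{-1}=\Delta_{-1}=0$. Suppose that for all $k\le n$,*
$$\mathbb E\Big[\sum_{i=-1}^{k-1}\omega_{ik}\Big(\chi\frac{|m_k-\hat m_i|^2}{a_i^2}-|e_i|^2+\Phi_i-\Phi_k-\Delta_i\Big)-\Lambda_k\ \Big|\ \mathcal S\Big]\le0. \tag{11}$$
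*Then*
$$\mathbb E\mathcal E\le C\,\mathbb E\Big[\Phi_n^++\Lambda_n+\sum_{k<n}\big(\Lambda_k+\Delta_k+|r_k|^2\big)\Big]. \tag{12}$$

*Proof.* Complete the square:
$$Q_k(y):=\sum_i\omega_{ik}\frac{|y-\hat m_i|^2}{a_i^2}=A_k\frac{|y-\bar m_k|^2}{a_k^2}+v_k .$$
Thus $\bar m_k$ is a moving average of past predictions, with $\bar m_0=m_0$ and $v_0=0$. By (10), $1\ge A_k\ge1-2M\eta\ge\chi$. Put
$$w_k=(m_k-\bar m_k)/a_k,\qquad\hat w_k=(\hat m_k-\bar m_k)/a_k .$$
Minimizing $Q_{k+1}=(1-\theta_k)Q_k+\theta_k|\cdot-\hat m_k|^2/a_k^2$ gives
$$|\bar m_{k+1}-\bar m_k|\le\frac2Ma_k|\hat w_k|,\qquad v_{k+1}\ge(1-\theta_k)v_k+\theta_k\chi^2|\hat w_k|^2. \tag{13}$$

Let $S_k=\chi v_k+\sum_i\omega_{ik}(\Phi_i-|e_i|^2-\Delta_i)$, so that $S_0=0$. Equations (11) and (13) give
$$\mathbb E[\Phi_k-S_k\mid\mathcal S]\ge\mathbb E[\chi^2|w_k|^2-\Lambda_k\mid\mathcal S],$$
$$S_{k+1}-S_k\ge\theta_k\big(\chi^3|\hat w_k|^2-|e_k|^2-\Delta_k+\Phi_k-S_k\big).$$
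Sum the second inequality over $k<n$, condition on $\mathcal S$, and use the first at each $k\le n$. Since $e_k=\hat w_k-w_k$ and $\chi^3\ge1-3/M$,
$$\mathbb E\Big[\chi^2|w_n|^2+\sum_{k<n}\theta_k\Big(2w_k\cdot\hat w_k-\frac3M(|w_k|^2+|\hat w_k|^2)\Big)\Big]\le\mathbb E\Big[\Phi_n^++\Lambda_n+\frac1M\sum_{k<n}(\Lambda_k+\Delta_k)\Big]. \tag{14}$$
The vectors $w_k,\hat w_k$ and the event $\{k<n\}$ are $\mathcal G_k$-measurable. We may therefore replace $\theta_k$ on the left by its mean, which lies in $[1/(4M),1/M]$.

It remains to bound the quadratic form from below. Write $\|\cdot\|$ for the $\ell^2$ norm over $0\le k<n$. Note that $w_0=0$, and set $w_i=0$ for $i<0$. For $i=(k-j)^+$,
$$\frac{m_i-\bar m_k}{a_k}=\frac{a_i}{a_k}w_i+\frac{\bar m_i-\bar m_k}{a_k}.$$
Using $\sum_jb_j=1$, (13) and $\eta\le1/M$, we obtain
$$\hat w_k=\sum_jb_jw_{k-j}+u_k,\qquad\|u\|\le\|r\|+\frac CM(\|w\|+\|\hat w\|),$$
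where $C$ does not depend on $M$. For large $M$ this implies $\|\hat w\|\le C(\|w\|+\|r\|)$. Parseval's identity, applied to $(w_k)_{k<n}$ extended by zero, gives
$$\sum_{k<n}w_k\cdot\sum_jb_jw_{k-j}\ge\beta_0\|w\|^2 .$$
So we can fix $M$ so large that
$$\sum_{k<n}\Big(2w_k\cdot\hat w_k-\frac3M(|w_k|^2+|\hat w_k|^2)\Big)\ge\beta_0\|w\|^2-C\|r\|^2 .$$
Finally, (13) gives $\mathcal E\le C(|w_n|^2+\|w\|^2+\|\hat w\|^2)$. Together with (14), this proves (12). ∎

### A.4 Positive Gradient Parts Are Stable

We prove Theorem 1(a). Fix $n$ and one trajectory. We apply Lemma A.1 with $s_k=\eta$, $a_k=1$, $\Delta_k=0$ and $\Phi_k=2\rho\sigma_k^2K_k-V_k$.

**The hypothesis of the lemma.** The weights $\omega_{ik}\sigma_i^2$ are nondecreasing in $i\ge0$, because $\rho^2\ge\chi$. Property 3.1 therefore gives
$$\sum_{i=0}^{k-1}\omega_{ik}\big(|m_k-\hat m_i|^2-|e_i|^2+\Phi_i-\Phi_k\big)\le2K_k\sum_{i=0}^{k-1}\omega_{ik}(\sigma_i^2-\sigma_k^2).$$
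Summing a geometric series, the right side is at most
$$2\sigma_k^2K_k\,\frac{e^{2\eta}-1}{1-\chi e^{2\eta}}\le16M\eta\,\sigma_k^2K_k .$$
The term $i=-1$ in (11) is at most $5R^2\chi^k$. Hence (11) holds with $\Lambda_k=16M\eta\sigma_k^2K_k+5R^2\chi^k$, and
$$\mathcal E\le C\Big(R^2+\sigma_n^2K_n+\eta\sum_{k<n}\sigma_k^2K_k+\|r\|^2\Big). \tag{15}$$

**The remainder.** Equation (5) says that $x_{l+1}/\sigma_{l+1}-x_l/\sigma_l=(\sigma_{l+1}^{-1}-\sigma_l^{-1})\hat m_l$. For $i\le k$, summation gives
$$x_k-\sigma_k\epsilon_i=m_i+\sum_{l=i}^{k-1}\sigma_k(\sigma_{l+1}^{-1}-\sigma_l^{-1})(\hat m_l-m_i).$$
Each coefficient in the sum is at most $\eta$. Combining these identities with the weights $b_j$,
$$\|r\|^2\le C\eta^2\mathcal E+2\sum_k\sigma_k^2|g_k|^2. \tag{16}$$

**The free energy.** Use $\pi_k$ as a competitor in (4) at $(x_{k+1},\sigma_{k+1})$. By convexity, $|x_{k+1}-m_k|^2\le\rho|x_k-m_k|^2+(1-\rho)|e_k|^2$. Therefore
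$$F_{k+1}-F_k\le-(1-\rho^2)\sigma_k^2K_k-\frac{1-\rho}2|x_k-m_k|^2+\frac{1-\rho}2|e_k|^2 .$$
We also have $F_n\ge\sigma_n^2K_n$ and $F_0\le(|x_0|+R)^2/2$. Summing,
$$\sigma_n^2K_n+\eta\sum_{k<n}\big(\sigma_k^2K_k+|x_k-m_k|^2\big)\le C(R^2+|x_0|^2+\eta\mathcal E). \tag{17}$$
Insert (16) and (17) into (15). For small $\eta_0$, the term $C\eta\mathcal E$ can be absorbed on the left. Using (17) again and letting $n\to\infty$ proves (7).

**Limit points.** If the right side of (7) is finite, then $x_k-m_k\to0$. Let $x_k\to x_*$ along a subsequence, and put $d_*=\operatorname{dist}(x_*,\mathcal X)$. For $t>0$, the ball of radius $d_*+t$ about $x_*$ has positive $\mu$-mass. Comparing Gaussian weights shows that $\pi_k\{|X-x_*|\ge d_*+2t\}\to0$ along the subsequence. So $x_*=\lim m_k$ is the mean of a measure carried by the nearest points of $\mathcal X$.

**Jittered runs.** Here $\sum_k\sigma_k^2|g_k|^2<\infty$ almost surely, so $x_k-m_k\to0$. Given the past, $x_{k+1}$ is an isotropic Gaussian vector with standard deviation $\delta(\sigma_k-\sigma_{k+1})\ge\delta\eta\sigma_{k+1}$. Gaussian integration by parts and $|m|\le R$ give
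$$\mathbb EV_{k+1}=\sigma_{k+1}^2\,\mathbb E\operatorname{div}m(x_{k+1},\sigma_{k+1})\le\frac{\sigma_{k+1}R\sqrt D}{\delta\eta}.$$
This is summable, so $V_k\to0$ almost surely. Finally, $\operatorname{dist}(x_k,\mathcal X)^2\le|x_k-m_k|^2+V_k$. ∎

### A.5 Higher Orders Are Trapped

We prove Theorem 1(b). Identify $\mathbb R^2$ with $\mathbb C$ and put $G(z)=\beta(z)/(z-1)$.

**Lemma A.2.** *For every Adams–Bashforth order $p\ge5$, there are $J\ge3$ and a primitive $J$-th root of unity $z$ with $G(z)\ne0$ and $|\arg G(z)|<\pi/J$.*

*Proof.* For $p=5$ and $p=6$, take $z=\mathrm i$. Equation (2) gives $G(\mathrm i)=(982-518\mathrm i)/720$ and $G(\mathrm i)=(1964+864\mathrm i)/1440$, respectively.

Let $p\ge7$ and $t=1-1/z$. Then
$$G=\frac{(1-t)\beta}t=-\gamma_{p-1}t^{p-1}(1+E),\qquad E=\frac{\sum_{j=1}^{p-1}(\gamma_{j-1}-\gamma_j)t^j-1}{\gamma_{p-1}t^p}.$$
The integral in (2) shows that $\frac{j-1}j\gamma_{j-1}\le\gamma_j\le\gamma_{j-1}$. For $|t|\ge\sqrt2$ we therefore have
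$$|E|\le\kappa_p:=\frac{1+\sum_{j=1}^{p-1}(\gamma_{j-1}-\gamma_j)2^{j/2}}{\gamma_{p-1}2^{p/2}}.$$
The listed values of $\gamma_j$ give $\kappa_6<0.84$. If $j\ge6$ and $\kappa_j<1$, then
$$\kappa_{j+1}=\frac{\gamma_{j-1}\kappa_j+\gamma_{j-1}-\gamma_j}{\sqrt2\,\gamma_j}\le\frac{2\cdot\frac65-1}{\sqrt2}<1 .$$
Hence $\kappa_p<1$.

Now take $z=e^{\mathrm i(\pi-2\varphi)}$ with $0\le\varphi\le\pi/4$. Then $t=2e^{\mathrm i\varphi}\cos\varphi$ and $|t|\ge\sqrt2$. On this arc $G\neq0$, and a continuous argument of $G$ is
$$\pi+(p-1)\varphi+\arg(1+E),\qquad|\arg(1+E)|<\pi/2 .$$
It equals $\pi$ at $\varphi=0$ and exceeds $2\pi$ at $\varphi=\pi/4$. So $G(e^{2\pi\mathrm iy})>0$ for some $y\in(1/4,1/2)$.

If $y$ is rational, we are done. Otherwise, Dirichlet's theorem gives reduced fractions $l/J$ with arbitrarily large $J$ and $|y-l/J|\le J^{-2}$. Then $|\arg G(e^{2\pi\mathrm il/J})|=O(J^{-2})$, which is less than $\pi/J$ for large $J$. ∎

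**The cycle.** Let $\mu$ be uniform on the $J$-th roots of unity. For $k\ge p-1$, Equation (1) reads
$$x_{k+1}=x_k-(1-\rho)\sum_jb_j\rho^j(x_{k-j}-m_{k-j})-(1-\rho)\sigma_kg_k. \tag{18}$$
If we put $m_k=z^k$ and $g_k=0$, it has the solution $x_k=az^k$, where
$$a=\frac{(1-\rho)\beta(z/\rho)}{z-1+(1-\rho)\beta(z/\rho)}.$$
As $\eta\to0$, $a/(1-\rho)\to G(z)$. For small $\eta$ we thus have $0<|a|\le1/8$ and $|\arg a|<\pi/J$. So $z^k$ is the unique data point nearest to $az^k$. Choose $r\in(0,1/8]$ so that this remains true on the closed disc of radius $r$ about $az^k$. On these discs, $m(x,\sigma)-z^k\to0$ uniformly as $\sigma\to0$.

**Stability of the cycle.** The deviations $x_k-az^k$ satisfy a linear recurrence, forced by the terms $m_{k-j}-z^{k-j}$ and $\sigma_kg_k$. Its characteristic polynomial is
$$y^p-y^{p-1}+(1-\rho)\sum_jb_j\rho^jy^{p-1-j}.$$
One root is $\rho$, because $\sum_jb_j=1$. The other $p-1$ roots tend to zero as $\eta\to0$. For small $\eta$ the recurrence is therefore exponentially stable. Hence there is $r'\in(0,r)$ such that the deviations stay below $r$ as long as the $p$ initial deviations and all forcing terms so far are below $r'$.

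Take $k_0$ large. Suppose that the deviations at $k_0-p+1,\dots,k_0$ are below $r'$, and that $\sigma_k|g_k|\le r'/2$ for $k\ge k_0$. While the iterates lie in the discs, the denoiser contributes less than $r'/2$ to the forcing. By induction they stay in the discs forever. There $|x_k|\le1/4$ and $|m_k|\ge3/4$, which proves (8).

**Jitter and products.** In a jittered run, the $p$ initial deviations have an everywhere positive joint density. The condition on $(g_k)_{k\ge k_0}$ is independent of them, and its probability tends to one as $k_0\to\infty$. Thus (8) has some probability $P_0>0$.

For a product of $D/2$ copies of $\mu$, the run splits into independent planar runs. By the law of large numbers, at least $P_0D/4$ of them satisfy (8), with probability tending to one. Squared distances add over the copies, so we may take $c'=\sqrt{P_0}/4$. ∎

This proof uses the weights only through their sum and their limit as $\eta\to0$. The constants in Appendix A.4 are uniform near a positive gradient part. This justifies the extension to $b(\eta)$ in Section 3.3.

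### A.6 Reverse KL Divergence

We prove Theorem 2. The small constant $c\le1/4$ is chosen along the way, and until the last line the constants $C$ do not depend on it. We write $\tilde V=V/\sigma^2$ and $Y=1+K+\tilde V$.

**Step 1: interpolation.** Put $\sigma_\tau=\sigma_0e^{-\tau}$, and let $\hat m_\tau=\hat m_k$ on $[\tau_k,\tau_{k+1})$. Algorithm 1 solves the equation
$$dx_\tau=-(1+\lambda)(x_\tau-\hat m_\tau)\,d\tau+\sqrt{2\lambda}\,\sigma_\tau\,dW_\tau \tag{19}$$
exactly, where $W$ is a Brownian motion independent of the steps. Let $\mathcal G_k$ be the history up to time $\tau_k$, before $s_k$ is drawn.

For the analysis we do not shorten the last step. Let $n$ be the first index with $\sigma_n\le\sigma_*$. The output is the value of (19) at noise level $\sigma_*$. We have $\tau_n\le2L$ and $\mathbb Es_k\ge\eta/4$, so Wald's identity gives $\mathbb En\le8L/\eta$. All noise levels below are at least $\sigma_*/e$, and $|\hat m_k|\le CR$.

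The *ideal process* starts from $\mu_{\sigma_0}$ and solves (19) with $\hat m_\tau$ replaced by $m_\tau=m(x_\tau,\sigma_\tau)$. Its drift $(1+\lambda)\sigma_\tau^2\nabla\log\mu_{\sigma_\tau}$ is Lipschitz. Since $\partial_\tau\mu_{\sigma_\tau}=-\sigma_\tau^2\Delta\mu_{\sigma_\tau}$, the Fokker–Planck equation shows that its marginals are $\mu_{\sigma_\tau}$.

Given $\mathcal S$, let $\mathcal D$ be the KL divergence of the sampler's path law from the ideal path law on $[0,\tau_n]$. The difference of the drifts is bounded. Girsanov's theorem, and convexity of KL for the initial laws, give
$$\mathcal D\le\frac{R^2}{2\sigma_0^2}+\frac{(1+\lambda)^2}{4\lambda}\,\mathbb E\Big[\int_0^{\tau_n}\frac{|m_\tau-\hat m_\tau|^2}{\sigma_\tau^2}d\tau\ \Big|\ \mathcal S\Big]. \tag{20}$$
In particular, $\mathcal D$ is bounded. Put $H'=H+R^2/\sigma_0^2+\mathbb E\mathcal D$.

**Step 2: moments along the sampler.** Partition $\mathcal X$ into at most $e^H$ cells of diameter at most $2\sigma_*\le6\sigma$. Let $X\sim\mu$, let $I$ be its cell, and let $x=X+\sigma\xi\sim\mu_\sigma$.

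We have $K(x)=\mathbb E[\iota\mid x]$, where $\iota=\log(d\pi/d\mu)(X)$. Keep only the cell $I$ in the normalizing integral of $\pi$ and apply Jensen's inequality. This gives
$$e^\iota\le\mu(I)^{-1}\,\mathbb E_{X'}\,e^{-\xi\cdot v+|v|^2/2},\qquad v=(X'-X)/\sigma,\quad X'\sim\mu(\cdot\mid I).$$
Since $|v|\le6$ and $\mathbb E\mu(I)^{-1}\le e^H$, we get $\mathbb Ee^{K(x)}\le\mathbb Ee^\iota\le e^{H+36}$.

Next choose a point $y_j$ in each cell, and let $\hat y$ be the one nearest to $x$. Let $\Xi$ be the largest absolute projection of $\xi$ onto the directions $y_j-y_I$, $j\ne I$, and zero if there is only one cell. From $|x-\hat y|\le|x-y_I|$ we get $|\hat y-y_I|\le2\sigma(\Xi+6)$, so $|X-\hat y|\le\sigma(2\Xi+18)$. Thus $\tilde V(x)\le\mathbb E[8\Xi^2+648\mid x]$. As $\mathbb Ee^{\Xi^2/4}\le\sqrt2e^H$, it follows that $\mathbb Ee^{\tilde V(x)/32}\le e^{H+21}$.

Inequality (3) and data processing transfer both bounds to the sampler:
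$$\mathbb E[Y_k\mid\mathcal S]\le C(H+\mathcal D)\qquad(k\le n). \tag{21}$$
Since $s_k$ is independent of $\mathcal G_k$, we have $\eta\,\mathbb E\sum_{k<n}Y_k\le4\,\mathbb E\sum_{k<n}s_kY_k$. Conditioning on $\mathcal S$ and using (21), we obtain
$$\mathbb EY_n\le CH',\qquad\eta\,\mathbb E\sum_{k\le n}Y_k\le CLH'. \tag{22}$$

**Step 3: a window inequality with noise.** Let $\ell_\tau=\log(d\pi_\tau/d\mu)$. It is the normalization of $x_\tau\cdot X/\sigma_\tau^2-|X|^2/(2\sigma_\tau^2)$. Itô's formula gives
$$d\ell(X)=\Big[(1-\lambda)(\ell(X)-K)-\frac{1+\lambda}{2\sigma^2}\big(|X-\hat m|^2-V-|m-\hat m|^2\big)-\lambda\tilde V\Big]d\tau+\frac{\sqrt{2\lambda}}\sigma(X-m)\cdot dW. \tag{23}$$
Condition on $\mathcal S$ and fix $t<t'$. Define
$$\Theta(X)=\int_t^{t'}\frac{\sqrt{2\lambda}}{\sigma_\tau}(X-m_\tau)\cdot dW_\tau-\lambda\int_t^{t'}\frac{|X-m_\tau|^2}{\sigma_\tau^2}d\tau .$$
This is a quadratic polynomial in $X$. For each $X$, $e^{\Theta(X)}$ has mean one given the history at time $t$. By (3) and Jensen's inequality,
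$$\mathbb E\langle\Theta\rangle_{t'}\le\mathbb E\,\mathrm{KL}(\pi_{t'}\|\pi_t)+\mathbb E\log\langle e^\Theta\rangle_t\le\mathbb E\langle\ell_{t'}-\ell_t\rangle_{t'} .$$
Substitute (23) on the right. The stochastic integrals cancel. Use $\langle\ell_\tau\rangle_{t'}\le K_{t'}$ and $V_{t'}/\sigma_\tau^2\ge(1-2(t'-\tau))\tilde V_{t'}$, and multiply by $2/(1-\lambda)$. With
$$\alpha=\frac{1+\lambda}{1-\lambda},\qquad\Phi=2K-\tilde V,\qquad\Psi=\Phi-\alpha\frac{|m-\hat m|^2}{\sigma^2},$$
the result is
$$\mathbb E\int_t^{t'}\Big[\Psi_\tau-\Phi_{t'}+\frac{\alpha|m_{t'}-\hat m_\tau|^2-(\alpha-1)|m_{t'}-m_\tau|^2}{\sigma_\tau^2}-2(t'-\tau)\tilde V_{t'}\Big]d\tau\le0. \tag{24}$$
The same proof works conditionally on the history at time $t$.

**Step 4: inside one step.** Fix $k<n$, condition on $\mathcal G_k$, and run (19) for a time $r\in[0,\eta]$ with $\hat m_k$ frozen. Let $\psi(r)$, $y(r)$ and $d(r)$ be the conditional expectations of $\Psi$, $Y$ and $|m-m_k|^2/\sigma_k^2$ at that time. They are continuous in $r$. A bar denotes the average over $[0,r]$, and $e_k=(\hat m_k-m_k)/\sigma_k$.

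Inequality (24) on this interval, with $\alpha-1\le3\lambda$, gives
$$\bar\psi(r)-\psi(r)\le Cr\big(y(r)+d(r)+|e_k|^2\big)+C\lambda\big(d(r)+\bar d(r)\big).$$
The left side equals $-r\bar\psi'(r)$. Divide by $r$ and integrate. Fubini's theorem gives $\int_0^\eta\bar d(r)\,dr/r\le\int_0^\eta d(r)\,dr/r$, and $\bar d(s)$ is bounded by the same integral. Also $\eta\le\lambda$ and $\psi(0)=\Phi_k-\alpha|e_k|^2$. So for every $s\le\eta$, along the frozen process,
$$\frac1s\int_{\tau_k}^{\tau_k+s}\mathbb E\Big[\Psi_\tau-2(\alpha-1)\frac{|m_\tau-\hat m_k|^2}{\sigma_\tau^2}\ \Big|\ \mathcal G_k\Big]d\tau\ge\Phi_k-|e_k|^2-\Delta_k, \tag{25}$$
where
$$\Delta_k=C\Big(\int_0^\eta y(r)\,dr+\lambda|e_k|^2+\lambda\int_0^\eta d(r)\frac{dr}r\Big).$$

**Step 5: the random step controls $\Delta_k$.** The density of $s_k$ on $(0,\eta)$ is
$$f(r)=\frac1{2\eta}+\frac{(r/\eta)^{1/(4L)}}{8Lr}.$$
By independence,
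$$\int fy=\mathbb E[Y_{k+1}\mid\mathcal G_k],\qquad\int fd=\mathbb E\big[|m_{k+1}-m_k|^2/\sigma_k^2\mid\mathcal G_k\big].$$
Put $r_0=\eta e^{-4L}$. We use three lower bounds:
$$f(r)\ge\frac1{2\eta},\qquad f(r)\ge\frac1{8eLr}\quad(r\ge r_0),\qquad f(r)\ge\frac{\sqrt{r_0/r}}{8eLr_0}\quad(r\le r_0).$$
The first gives $\int_0^\eta y\le2\eta\int fy$. The second gives $\int_{r_0}^\eta d(r)\,dr/r\le CL\int fd$.

For times below $r_0$, let $j(r)=\mathbb E[\mathrm{KL}(\pi_k\|\pi_{\tau_k+r})\mid\mathcal G_k]$. Integrating (23) against $\pi_k$ and using $R/\sigma\le e^{L+1}$ gives $j'\le j+y+Ce^{2L}$. Since $j(0)=0$ and $y\ge1$, we get $j(r)\le Ce^{2L}r\bar y(r)$. Pinsker's inequality then gives
$$d(r)\le2(R/\sigma_k)^2j(r)\le Ce^{4L}r\bar y(r).$$
By Fubini's theorem, the inequality $\log u\le\sqrt u$ and the third bound on $f$,
$$\int_0^{r_0}d(r)\frac{dr}r\le Ce^{4L}\int_0^{r_0}y(r)\log\frac{r_0}r\,dr\le CL\eta\int fy .$$
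Now use $\lambda L=c$ and sum over $k<n$. With $a_k=\sigma_k$ in the definition of $\mathcal E$, (22) gives
$$\mathbb E\sum_{k<n}\Delta_k\le CLH'+Cc\,\mathbb E\mathcal E. \tag{26}$$

**Step 6: the energy bound.** Apply (24), given $\mathcal S$, with $t'=\tau_k$ and $t=\tau_j$ for each $j<k$. The weights $\omega_{ik}/s_i$ are nondecreasing in $i$, so we may weight the integral over the $i$-th step by $\omega_{ik}/s_i$. On that step,
$$\alpha|m_k-\hat m_i|^2-(\alpha-1)|m_k-m_\tau|^2\ge(2-\alpha)|m_k-\hat m_i|^2-2(\alpha-1)|m_\tau-\hat m_i|^2 .$$
Take $c$ so small that $2-\alpha\ge\chi$ and $\eta\le1/(2M^2)$. Using $\sigma_\tau\le\sigma_i$, (25) and (10), we obtain hypothesis (11) with
$$\Lambda_k=2M\eta\tilde V_k+\omega_{-1,k}\big(4R^2/\sigma_0^2+\tilde V_k\big).$$
The second term accounts for the index $-1$. Since $\sum_k\theta_k\omega_{-1,k}\le1$, the argument that proved (22) bounds its expected sum by $CH'$. Hence $\mathbb E\sum_{k\le n}\Lambda_k\le CLH'$. We also have $\mathbb E\Phi_n^+\le CH'$, and the remainders of Lemma A.1 satisfy $|r_k|\le C\zeta$. The lemma and (26) give
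$$\mathbb E\mathcal E\le CLH'+Cc\,\mathbb E\mathcal E+CL\zeta^2/\eta .$$
As $\mathbb E\mathcal E$ is finite, for small $c$ we conclude that $\mathbb E\mathcal E\le CL(H'+\zeta^2/\eta)$.

**Step 7: conclusion.** Given $\mathcal G_k$, step $k$ contributes at most $C\int_0^\eta(d(r)+|e_k|^2)\,dr$ to the expected integral in (20). Because $f\ge1/(2\eta)$, the expected total is at most $C\eta\,\mathbb E\mathcal E$. Therefore
$$\mathbb E\mathcal D\le\frac{R^2}{2\sigma_0^2}+\frac{CL^2}c\Big(\eta\Big(H+\frac{R^2}{\sigma_0^2}+\mathbb E\mathcal D\Big)+\zeta^2\Big).$$
The coefficient of $\mathbb E\mathcal D$ on the right is at most $Cc$. Fix $c$ so that this is at most $1/2$. Since $\eta=8L/N$, we get $\mathbb E\mathcal D\le\mathcal B$ for a suitable constant in (9). Data processing and convexity give $\mathrm{KL}(q\|\mu_{\sigma_*})\le\mathbb E\mathcal D$. ∎

### A.7 Staying in the High-Density Region

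We prove Corollary 3. Replace $m_\theta$ by $m$ outside the sets $\mathcal A_\sigma$. With the same random draws, the original and modified runs agree up to and including their first point outside these sets. So the event $\mathcal O$ that some query or the output lies outside has the same probability in both runs.

The modified network satisfies the assumption of Theorem 2. Let $\mathbb Q$ be the joint law of its steps and path. Let $\mathbb P$ be the joint law of the steps and an independent ideal process. Appendix A.6 shows that $\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E\mathcal D\le\mathcal B$.

The ideal process has marginals $\mu_\sigma$, so
$$\mathbb P(\mathcal O)\le(\mathbb En+1)e^{-h}\le e^{-h/2}.$$
Applying (3) to the function $(h/2)\mathbf 1_{\mathcal O}$ gives $(h/2)\,\mathbb Q(\mathcal O)\le\mathcal B+\log2$. ∎
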